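# A SHORT PROOF OF SUPERLINEAR CONVERGENCE FOR A HYBRID SQP ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a short self-contained proof is given for the theorem of Guo, Shan and Yan on the one-step superlinear convergence of their hybrid algorithm for inequality constrained optimization. We assume that the functions are twice continuously differentiable, that a linear independence condition holds, and that the iterates have an accumulation point. The Hessian approximations are assumed bounded, uniformly positive definite and subject to a Dennis–Moré condition. The proof compares consecutive search directions instead of consecutive errors, so it needs no identification of the active set, isolation of the solution or error bound. Moreover, with the weight in the fallback direction taken as large as permitted, the quasi-regularity hypothesis of the original theorem can be deleted.

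## 1. Introduction

This paper concerns the nonlinear program

$$(\mathrm{NIO})\qquad \min f_0(x)\quad\text{s.t.}\quad f_i(x)\le 0,\quad i\in I:=\{1,\dots,m\},$$

where $x\in\mathbb R^n$. We write $g_i=\nabla f_i$ and $L(x,\lambda)=f_0(x)+\sum_{i\in I}\lambda_if_i(x)$.

Sequential quadratic programming (SQP) methods for (NIO) must cope with inconsistent subproblems and with the Maratos effect. Mayne and Polak [11] and Panier and Tits [12] treated the latter by correcting the SQP direction. Jian et al. [9, 10] combined such corrections with a quadratic program (QP) that is always feasible, and the method of [8] reaches feasibility in finitely many iterations. Guo, Shan and Yan [7] added a working set of the type introduced in [5]. Their main result [7, Theorem 4.8] is one-step superlinear convergence to a quasi-regular KKT point, without strict complementarity.

The proof in [7] first establishes global convergence. It then uses quasi-regularity, through [14], to isolate the limit and identify the active set. Convergence of the whole sequence follows from a lemma on isolated accumulation points. Next, the unit step is shown to be accepted at both feasible and infeasible iterates. For the vanishing of the directions and for the rate itself, the reader is referred to [10]. The general primal rate theorems of [6, 13] also rest on a second-order hypothesis, namely sufficiency or noncriticality.

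In this paper, we take a shorter route. Let $\delta_k$ be the length of the QP direction, and let $r_k$ be the KKT residual from which the working set is built. We prove that

$$\delta_k=O(r_k),\qquad r_{k+1}=o(\delta_k).$$

The first estimate comes from the strong convexity of the QP. It shows that constraints outside the working set are too slack to matter, whether or not they are active at the limit. It also helps to prove finite feasibility in advance, so the local analysis involves only feasible iterates. The second estimate is a by-product of checking the unit step. Together they give $\delta_{k+1}=o(\delta_k)$, and hence both convergence and its rate. The result, Theorem 4.2, has the hypotheses of [7, Theorem 4.8] with quasi-regularity removed.

Several ingredients are known. Lemma 2.1 and the cancellation in (12) are taken from [7]. Lemma 2.2 is a stability estimate for convex QPs in the spirit of [3]. The passage from steps to errors is classical [2, 4], and the last argument resembles the capture theorem in [1]. All of them are proved here, and no outside convergence theorem is used.

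Section 2 states the algorithm and two basic estimates. Sections 3 and 4 treat global convergence and the rate. Section 5, which the main proof does not use, discusses the assumptions, and Section 6 concludes.

Throughout, we put

$$\Upsilon(x)=\max\{0,f_1(x),\dots,f_m(x)\},\qquad 
\bar f_i(x)=\begin{cases}f_i(x),&f_i(x)\le0,\\ f_i(x)-\Upsilon(x),&f_i(x)>0,\end{cases}$$

$$I^-(x)=\{i\in I:f_i(x)\le 0\},\qquad I(x)=\{i\in I:\bar f_i(x)=0\}.$$

Thus $\bar f_i\le0$. If $x\to\bar x$ and $\bar f_i(x)\to0$ along a sequence, then $f_i(\bar x)\in\{0,\Upsilon(\bar x)\}$, that is, $i\in I(\bar x)$.

## 2. Description of algorithm

The following two assumptions are in force from now on. They are Assumptions 1, 2 and 3(i) of [7].

**Assumption 1.** The functions $f_0,\dots,f_m$ are twice continuously differentiable, and $\{g_i(x):i\in I(x)\}$ is linearly independent for every $x$.

**Assumption 2.** The symmetric matrices $H_k$ satisfy $a\|d\|^2\le d^TH_kd\le b\|d\|^2$ for all $d$ and $k$, where $0<a\le b$.

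Define the KKT residual

$$\phi(x,\lambda)=\big(\nabla_xL(x,\lambda),\ (\min\{-f_i(x),\lambda_i\})_{i\in I}\big).$$

Within iteration $k$ we often omit the index $k$. Thus $x=x^k$, $u=u_k=\Upsilon(x^k)$, and $f_i,\bar f_i,g_i$ without an argument are evaluated at $x^k$.

**Algorithm 1** ([7]). Choose $\gamma,\eta,\varepsilon,\theta,\nu,\sigma\in(0,1)$ with $\theta<\sigma$, and choose $\alpha\in(0,\frac12)$, $\rho>1$, $\tau\in(2,3)$. Start from $x^0\in\mathbb R^n$, a matrix $H_0$ and a positive vector $\lambda^{-1}\in\mathbb R^m$.

**Step 1.** Set $r=\|\phi(x^k,\lambda^{k-1})\|$ and $I_k=\{i\in I:\bar f_i\ge-r^\nu\}$.

**Step 2.** Let $d_0$ solve
$$\min\ g_0^Td+\tfrac12d^TH_kd\quad\text{s.t.}\quad \bar f_i+g_i^Td\le0,\ i\in I_k.\tag{1}$$
Let $\lambda=\lambda^k$ be its multiplier, extended by zero outside $I_k$. Put $\delta=\|d_0\|$ and $s_i=-\bar f_i-g_i^Td_0$. Stop if $\delta=u=0$.

**Step 3.** For $i\in I_k$ put $D_i=|\bar f_i|(s_i+\delta)$ and $F_i=f_i(x+d_0)-f_i-g_i^Td_0$. With $N=(g_i)_{i\in I_k}$, $D=\operatorname{diag}(D_i)$ and $\mathbf 1=(1,\dots,1)^T$, solve
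$$M_k\binom{d_1}{h_1}:=\begin{pmatrix}H_k&N\\N^T&-D\end{pmatrix}\binom{d_1}{h_1}=\binom{0}{-(\delta^\tau+u^\sigma)\mathbf 1-F}.\tag{2}$$
Put $d=d_0+d_1$.

**Step 4.** Try $t=1,\frac12,\frac14,\dots$ while $t\ge\varepsilon$. At the first $t$ with
$$\begin{cases}f_0(x+td)\le f_0+\alpha t\,g_0^Td_0+\rho(1-\alpha)t\,u^\theta,\\ f_i(x+td)\le\max\{0,\ u-\alpha t(\delta^\tau+u^\sigma)\},\quad i\in I,\\ |I^-(x+td)|\ge|I^-(x)|,\end{cases}\tag{3}$$
set $x^{k+1}=x+td$ and go to Step 7. If there is no such $t$, go to Step 5.

**Step 5.** Solve
$$M_k\binom{d_2}{h_2}=\binom0{-(\delta+u^\sigma)\mathbf 1}.\tag{4}$$
Put $\bar d=(1-\beta)d_0+\beta d_2$, where $\beta$ is the largest number in $(0,1]$ such that
$$g_0^T\bar d\le\theta g_0^Td_0+u^\theta.\tag{5}$$

**Step 6.** Set $x^{k+1}=x+t_k\bar d$, where $t_k$ is the first $t$ in $1,\eta,\eta^2,\dots$ with
$$\begin{cases}f_0(x+t\bar d)\le f_0+\gamma t\,g_0^T\bar d+\rho(1-\gamma)t\,u^\theta,\\ f_i(x+t\bar d)\le\max\{0,\ u-\gamma t\beta(\delta+u^\sigma)\},\quad i\in I,\\ |I^-(x+t\bar d)|\ge|I^-(x)|.\end{cases}\tag{6}$$

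**Step 7.** Choose $H_{k+1}$, increase $k$ and return to Step 1.

**Remark 1.** (i) When $u>0$, the first test in (3) and (6) may be skipped; this is the switch $\varepsilon_k$ of [7]. The last test in (6) may also be omitted. The proofs cover all these variants.

(ii) We read $D_i$ and (3) as they are used in the proofs of [7, Lemma 3.1 and Theorem 4.6]. We read (6) as the Armijo tests for the slopes in [7, Lemma 2.1(iii)]. In [7] the weight $\beta$ is specified through (5), and we take the largest admissible value. Proposition 5.1 shows that, under the hypotheses of [7], the rate does not depend on these conventions for Steps 5 and 6.

Problem (1) is strictly convex and $0$ is feasible for it. Its KKT conditions are

$$g_0+H_kd_0+\sum_i\lambda_ig_i=0,\qquad \lambda_i\ge0,\quad s_i\ge0,\quad \lambda_is_i=0\quad(i\in I_k).\tag{7}$$

Hence the algorithm stops only at a KKT point of (NIO), and

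$$g_0^Td_0=-d_0^TH_kd_0+\sum_i\lambda_i\bar f_i\le-a\delta^2.\tag{8}$$

In Lemmas 2.1, 2.2 and 3.1, $k$ ranges over the iterations for which $x^k$ lies in a fixed bounded set. The positive constants $c,C$ and those in $O(\cdot)$ do not depend on $k$, but may change from line to line. By (8), $\delta$ is bounded, and so are $u$ and $s_i$. In compactness arguments an index may be repeated.

**Lemma 2.1.** *The matrix $M_k$ is nonsingular and $\|M_k^{-1}\|\le C$.*

*Proof.* Otherwise $M_k(p,h)\to0$ along a sequence of indices and unit vectors $(p,h)$. We may assume that $I_k$ is fixed, that $x\to\bar x$, and that $H_k,D,p,h$ converge. In the limit, $Hp+Nh=0$ and $N^Tp=Dh$, so $p^THp+h^TDh=0$. Thus $p=0$, $Dh=0$ and $Nh=0$.

Along the sequence, $|\bar f_i|\le s_i+\|g_i\|\delta$ gives $D_i\ge c\bar f_i^{\,2}$. So $h_i\ne0$ in the limit forces $\bar f_i\to0$, and then $i\in I(\bar x)$. Assumption 1 now gives $h=0$, a contradiction. ∎

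**Lemma 2.2.** *We have $u\le r$ and $\delta\le Cr$. Since $\delta$ is bounded, also $\delta\le Cr^\nu$.*

*Proof.* The bound $u\le r$ follows from the definition of $\phi$. Suppose that the second bound fails. Then there is a sequence of indices along which $\delta>0$ and $r/\delta\to0$. Hence $r\to0$, and we may assume that $x\to\bar x$, which is feasible. Put

$$\mu=\lambda^{k-1},\qquad A=\{i:\mu_i>r\},\qquad v=g_0+\sum_{i\in A}\mu_ig_i .$$

Since $0\le\mu_i\le r$ outside $A$, we have $v=O(r)$. For $i\in A$, the bound $|\min\{-f_i,\mu_i\}|\le r$ forces $|f_i|\le r$, and so $|\bar f_i|\le r$. Thus eventually $A\subseteq I_k\cap I(\bar x)$.

By Assumption 1 there is a vector $p=O(r)$ with $g_i^Tp=-\bar f_i$ for $i\in A$ and $g_i^Tp=0$ for $i\in I(\bar x)\setminus A$. The remaining constraints are strictly satisfied at $\bar x$, so $p$ is eventually feasible for (1). The optimality of $d_0$ gives $(g_0+H_kd_0)^T(p-d_0)\ge0$. Also $g_i^T(p-d_0)=s_i\ge0$ for $i\in A$. Adding these inequalities with weights $1$ and $\mu_i$ yields $(v+H_kd_0)^T(p-d_0)\ge0$. Therefore

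$$a\delta^2\le v^T(p-d_0)+d_0^TH_kp\le C(r^2+r\delta),$$

which contradicts $r/\delta\to0$. ∎

## 3. Global convergence

In this section, a lower bound on the progress of one iteration yields both finite feasibility and stationarity. Put $\kappa=\max\{\sigma,\nu\}<1$.

**Lemma 3.1.** *If the algorithm does not stop at iteration $k$, then $x^{k+1}$ is well defined, and*

$$u_{k+1}\le\max\{0,\ u_k-cu_k^\kappa\},\qquad f_0(x^{k+1})\le f_0(x^k)-c\delta_k^2\ \text{ if }u_k=0.\tag{9}$$

*Proof.* If Step 4 succeeds, (9) follows from (3), (8) and $t\ge\varepsilon$. Suppose that it fails. By (8), inequality (5) is strict at $\beta=0$, so $\beta$ exists. Put

$$q=\beta(\delta+u^\sigma),\qquad E=\delta^2+u^\sigma .$$

Lemma 2.1 gives $(d_2,h_2)=O(\delta+u^\sigma)$. Hence $\bar d-d_0=O(q)$ and $\|\bar d\|^2=O(E)$. Moreover,

$$q\ge cE.\tag{10}$$

This is clear if $\beta=1$. Otherwise (5) is an equality, and $\theta<\sigma$ gives
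$$Cq\ge g_0^T(\bar d-d_0)=-(1-\theta)g_0^Td_0+u^\theta\ge cE.$$

By (5), (8) and $\rho>1$, we have $g_0^T\bar d-\rho u^\theta\le-cE$. Taylor's formula therefore shows that the first test in (6) holds when $-ctE+Ct^2E\le0$, and so for all $t\le c$.

For the constraints, note that $r>0$ by Lemma 2.2, and put $\xi=1+q/r^\nu$. We claim that

$$g_i^T\bar d\le-q+C\xi|\bar f_i|,\qquad i\in I.\tag{11}$$

For $i\in I_k$, (4) gives $g_i^T\bar d=(1-\beta)g_i^Td_0-q+\beta D_ih_{2,i}$, where $g_i^Td_0\le|\bar f_i|$ and $D_i\le C|\bar f_i|$. For $i\notin I_k$ we have $|\bar f_i|>r^\nu$, while Lemma 2.2 gives $g_i^T\bar d+q\le C(\delta+q)\le C\xi r^\nu$. This proves (11).

By (10) and (11), for $t\le c/\xi$,

$$f_i(x+t\bar d)\le f_i-\bar f_i-tq+Ct^2q\le f_i-\bar f_i-\gamma tq .$$

Here $f_i-\bar f_i$ equals $0$ on $I^-(x)$ and $u$ elsewhere, so the other two tests hold too. Thus Step 6 terminates with $t_k\ge c/\xi$, and

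$$t_kq\ge c\min\{q,r^\nu\}\ge cu^\kappa .$$

This gives the first inequality of (9). If $u=0$, then $q\le\delta\le Cr^\nu$, so $t_k\ge c$. The second inequality then follows from (5), (6) and (8). ∎

From now on the algorithm generates an infinite sequence with an accumulation point $x^*$.

**Theorem 3.2.** *Under Assumptions 1 and 2, $x^k$ is feasible for all large $k$, and $x^*$ is a KKT point with a unique multiplier $\lambda^*$. Along every infinite index set $K$ on which $x^k\to x^*$, we have $\delta_k\to0$ and $\lambda^k\to\lambda^*$.*

*Proof.* The sequence $u_k$ is nonincreasing, so $u_k-u_{k+1}\to0$. If it never vanished, (9) would give $cu_k^\kappa\le u_k-u_{k+1}\le u_k$ on $K$. The left inequality forces $u_k\to0$, and the right one is then impossible because $\kappa<1$. So $u_k=0$ for large $k$. From then on $f_0(x^k)$ decreases to $f_0(x^*)$, and (9) gives $\delta_k\to0$ on $K$.

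If $\lambda_i^k>0$, then $\bar f_i=-g_i^Td_0=O(\delta)$. Hence $\lambda^k$ is supported in $I(x^*)$ for large $k\in K$. By (7) and Assumption 1, $\lambda^k$ converges on $K$ to a KKT multiplier at $x^*$, and this multiplier is unique. ∎

## 4. Rate of convergence

Put $W=\nabla^2_{xx}L(x^*,\lambda^*)$. The last hypothesis is the Dennis–Moré condition, which is Assumption 4 of [7].

**Assumption 3.** $\|(W-H_k)d_0^k\|=o(\|d_0^k\|)$.

**Lemma 4.1.** *Let Assumptions 1–3 hold, and let $x^k\to x^*$ along $K$. Then Step 4 accepts $t=1$ for large $k\in K$, and along $K$*

$$\|x^{k+1}-x^k\|=(1+o(1))\delta_k,\qquad \delta_{k+1}=o(\delta_k).$$

*Proof.* By Theorem 3.2 we may assume that $u=0$, $0<\delta\to0$ and $\lambda\to\lambda^*$. Since $F=O(\delta^2)$, Lemma 2.1 gives $(d_1,h_1)=O(\delta^2)$. In particular, $d=d_0+O(\delta^2)$.

First consider the constraints. For $i\in I_k$, the second row of (2) and $\tau<3$ give

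$$\begin{aligned}f_i(x+d)&=f_i(x+d_0)+g_i^Td_1+O(\delta^3)\\&=-s_i-\delta^\tau+D_ih_{1,i}+O(\delta^3)=-(1+o(1))(s_i+\delta^\tau).\end{aligned}\tag{12}$$

For $i\notin I_k$, Lemma 2.2 gives $f_i(x+d)\le-r^\nu+C\delta\le-c\delta^\nu+C\delta<0$. So $x+d$ is feasible, and the last two tests in (3) hold at $t=1$. Since $\lambda_is_i=0$ and $\tau>2$, (12) also shows that

$$f_i(x+d)=o(\delta^2)\quad\text{whenever }\lambda_i>0.\tag{13}$$

Next consider the objective, and let $\ell=L(\cdot,\lambda)$. By (7), $\nabla\ell(x)=-H_kd_0$. Assumption 3 then gives, uniformly for $t\in[0,1]$,

$$\nabla\ell(x+td)=-H_kd_0+tWd_0+o(\delta)=-(1-t)H_kd_0+o(\delta).\tag{14}$$

Integration yields $\ell(x+d)-\ell(x)=-\frac12d_0^TH_kd_0+o(\delta^2)$. Using (13), (8) and $\sum_i\lambda_if_i\le0$, we obtain

$$f_0(x+d)-f_0=-\tfrac12d_0^TH_kd_0+\sum_i\lambda_if_i+o(\delta^2)\le\tfrac12g_0^Td_0+o(\delta^2).\tag{15}$$

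As $\alpha<\frac12$ and $g_0^Td_0\le-a\delta^2$, the first test in (3) holds as well. Hence $x^{k+1}=x+d$.

Finally, (14) at $t=1$ says that $\nabla_xL(x^{k+1},\lambda^k)=o(\delta_k)$. By feasibility and (13), $\min\{-f_i(x^{k+1}),\lambda_i^k\}=o(\delta_k)$ for all $i$. Thus $r_{k+1}=o(\delta_k)$. The points $x^{k+1}$, $k\in K$, are bounded, so Lemma 2.2 gives $\delta_{k+1}=o(\delta_k)$. ∎

**Theorem 4.2.** *Suppose that Assumptions 1–3 hold, where $x^*$ is an accumulation point of an infinite sequence generated by Algorithm 1. Then the whole sequence converges to the KKT point $x^*$. For large $k$ the iterates are feasible and Step 4 accepts the unit step. Moreover,*

$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

*Proof.* There are $R>0$ and $k_0$ such that

$$k\ge k_0,\ \ \|x^k-x^*\|\le R\quad\Longrightarrow\quad\|x^{k+1}-x^k\|\le2\delta_k,\ \ \delta_{k+1}\le\tfrac12\delta_k .$$

Otherwise the offending indices would contain a set $K$ contradicting Lemma 4.1.

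Put $V_k=\|x^k-x^*\|+4\delta_k$. If $k\ge k_0$ and $V_k\le R$, the implication gives $V_{k+1}\le V_k$. By Theorem 3.2, a subsequence of $V_k$ tends to $0$. Hence $V_k\to0$, and Lemma 4.1 applies to the whole sequence. For large $k$,

$$\|x^{k+1}-x^*\|\le\sum_{j>k}2\delta_j\le4\delta_{k+1}=o(\delta_k),$$

whereas

$$\|x^k-x^*\|\ge\|x^{k+1}-x^k\|-\|x^{k+1}-x^*\|=(1+o(1))\delta_k .$$

Dividing the first estimate by the second completes the proof. ∎

## 5. Discussion of the assumptions

In [7], the KKT pair $(x^*,\lambda^*)$ is also assumed *quasi-regular*. This means that, whenever $\{i:\lambda_i^*>0\}\subseteq A\subseteq I(x^*)$, the map

$$G_A(x,\mu_A)=\Big(g_0(x)+\sum_{i\in A}\mu_ig_i(x),\ (f_i(x))_{i\in A}\Big)$$

has a nonsingular Jacobian at its zero $(x^*,\lambda_A^*)$.

**Example.** Quasi-regularity does not follow from Assumptions 1–3. Take $f_0=\frac12x_1^2+\frac14x_1^4$ and $f_1=x_2-1$. Let $H_k$ be the identity, $\lambda^{-1}=\frac12$, and $x^0=(x_1^0,0)$ with $x_1^0\ne0$ small. The working sets are empty and $x^{k+1}=(-(x_1^k)^3,0)$. Here $W=\operatorname{diag}(1,0)$ and $(W-H_k)d_0^k=0$, so Theorem 4.2 applies. But $W$ is singular, and the limit lies on a half-line of KKT points.

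If quasi-regularity is retained, the conventions of Remark 1(ii) for Steps 5 and 6 become irrelevant.

**Proposition 5.1.** *Replace Steps 5 and 6 by any rule that keeps feasible iterates feasible. If Assumptions 1–3 hold and the accumulation point $x^*$ is a quasi-regular KKT point, then the conclusions of Theorem 4.2 remain true.*

*Proof.* Section 4 depends on Steps 5 and 6 only through Theorem 3.2, so we recover the conclusions of that theorem. Let $x^k\to x^*$ along $K$.

We first show that $I(x^*)\subseteq I_k$ for large $k\in K$. This is clear on subsequences where $r$ stays away from $0$. On a subsequence where $r\to0$, take $\mu$ and $A$ as in Lemma 2.2, with $A$ fixed. Then $A\subseteq I(x^*)$ and $G_A(x,\mu_A)=O(r)$, so Assumption 1 gives $\mu\to\lambda^*$ and $A\supseteq\{i:\lambda_i^*>0\}$. The inverse function theorem yields $\|x-x^*\|=O(r)$. Hence $|\bar f_i|\le Cr\le r^\nu$ for $i\in I(x^*)$. This is the identification argument of [5].

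Consequently, by (8) and the constraints of (1),

$$a\delta^2\le\delta\,\|\nabla_xL(x,\lambda^*)\|+\sum_i\lambda_i^*|\bar f_i|\to0,$$

and $\lambda^k\to\lambda^*$ follows as in Theorem 3.2.

It remains to reach feasibility. Let $k\in K$ be large with $u>0$. Now $(d_1,h_1)=O(\delta^2+u^\sigma)$, and for $i\in I_k$ the calculation in (12) becomes

$$\begin{aligned}f_i(x+d)&=-s_i-\delta^\tau-u^\sigma+O\big(u+(s_i+\delta+u^\sigma)(\delta^2+u^\sigma)\big)\\&=-(1+o(1))(s_i+\delta^\tau+u^\sigma).\end{aligned}$$

The other constraints are inactive at $x^*$, so $x+d$ is feasible. Estimates (13)–(15) acquire an additional error $O(u^\sigma)=o(u^\theta)$, which the term $\rho(1-\alpha)u^\theta$ in (3) absorbs. Thus $x^{k+1}=x+d$, and all later iterates are feasible. ∎

## 6. Conclusions

Under Assumptions 1–3, any sequence of Algorithm 1 with an accumulation point converges one-step superlinearly. The proof reduces to the estimates $\delta_k=O(r_k)$ and $r_{k+1}=o(\delta_k)$, and it uses neither strict complementarity nor quasi-regularity. As in [7], the Dennis–Moré condition is assumed and is not verified for a particular update. Our Theorem 3.2 uses the second derivatives available in the rate theorem, whereas the global theorem of [7] is stated for continuously differentiable functions.
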